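# A short proof of the approximation theorem for multi-dividing ontology learning in linear combination setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dividing ontology learning seeks a score that orders the branches of an ontology tree, and judges it by the area under the receiver operating characteristic curve (AUC). Gao and Chen's approximation theorem says that, over linear combinations of basis functions, the gap between the best empirical AUC and the best expected AUC tends to zero almost surely. It assumes independent samples of proportionally growing sizes and a summability condition on the dimension. We give a short, self-contained proof of this theorem, including the case of growing dimension. The idea is that the $r$-th moment of the best normalized empirical AUC is at most the probability that some linear score orders $r$ random sample pairs correctly. The proof uses Carathéodory's theorem, Markov's inequality and the Borel–Cantelli lemma. It needs no shatter coefficient, symmetrization or quoted exponential inequality.

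**Keywords:** Ontology, Multi-dividing setting, Linear combination, AUC, Moment method

## Introduction

An ontology arranges concepts in a graph, which is often a tree. Ontology learning assigns a real score to each concept so that similar concepts receive nearby scores. In the multi-dividing setting, the main branches of the tree are ranked, and the score is trained to respect that ranking. Gao and Chen [1, Theorem 1] studied scores that are linear combinations of basis functions. Their theorem states that the optimal training value approaches the optimal population value, and they note that the dimension may grow with the sample.

The usual route to such a result is uniform convergence. Gao and Chen [1] combine Hoeffding's inequality with a bound on a shatter coefficient. Their passage from one function to the whole class, from (10) to (11) in [1], needs a further argument such as symmetrization, because the patterns being counted depend on the sample. Agarwal et al. [2] proved uniform AUC bounds for two classes, and Gao and Wang [3] studied $k$ classes. Clémençon et al. [4, 5] obtained uniform bounds for U-statistics.

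The multisample bound in [5, Section 2.3] gives the shortest complete route to the theorem that we know of. Written out, that route requires Hoeffding's permutation representation, symmetrization, a maximal inequality for Rademacher sums, Sauer's lemma, the VC dimension of half-spaces and the bounded differences inequality. Devroye et al. [6, Chapter 4] avoid VC theory for linear classifiers by applying Hoeffding's inequality to hyperplanes through data points. Their argument assumes a density and concerns independent summands.

Our proof replaces these tools with one moment calculation, which joins two known ideas.

- A moment can be read as a probability about random draws with replacement, few of which are repeats. Hązła and Holenstein [7, Section 2] prove a Chernoff bound in this way, following Impagliazzo and Kabanets [8] and Janson et al. [9].
- A separating direction is determined by a few points, so one can take a union bound over their indices. This is the sample compression argument of Littlestone and Warmuth [10]. Hayakawa et al. [11, Proposition 10] use the nearest point of a convex hull, as we do, to bound the probability that independent vectors can be separated from the origin.

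Our contribution is to apply the first idea directly to the empirical *optimum*, whose moments the second idea then bounds. The same calculation handles the supremum, the dependence between pairs and both tails. It needs no density or general position assumption.

The next section fixes the setting. We then state and prove the theorem, discuss the scope of the argument, and end with two questions.

## Ontology learning problem

Each vertex of the ontology graph is encoded as a vector $v=(v_1,\dots,v_p)$ in a set $V\subseteq\mathbb R^p$. An ontology function is a measurable map $f:V\to\mathbb R$.

### Multi-dividing ontology setting

Fix the number $k\ge2$ of branches. Branch $a$ has a distribution $\mathcal D_a$ on $V$ and a sample $S_a=(v^a_1,\dots,v^a_{n_a})$ drawn from it. All vertices in $S=(S_1,\dots,S_k)$ are independent. When $a<b$, branch $a$ should score higher than branch $b$. The empirical and expected AUC criteria are

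$$
\widehat A(f,S)=\sum_{a<b}\frac1{n_an_b}\sum_{i=1}^{n_a}\sum_{j=1}^{n_b}I\big(f(v_i^a)>f(v_j^b)\big),
\qquad
A(f)=\sum_{a<b}\mathbb P\big(f(V_a)>f(V_b)\big),
$$

where $I$ is the indicator and $(V_a,V_b)\sim\mathcal D_a\otimes\mathcal D_b$. As in [1], a tie counts as an error.

In the linear combination setting, we are given measurable basis functions $\phi_1,\dots,\phi_d$. Put $x(v)=(\phi_q(v_t))_{t\le p,\,q\le d}\in\mathbb R^{dp}$. The ontology functions considered are

$$
f_\beta(v)=\sum_{t=1}^p\sum_{q=1}^d\beta_{tq}\phi_q(v_t)=\langle\beta,x(v)\rangle .
$$

An additive offset would change neither criterion.

## Main result and proof

The hypothesis space is $\mathcal F_d=\{f_\beta:\beta\in\mathbb R^{dp}\}$. Set

$$
n=\min_a n_a,\qquad m=dp+1 .
$$

Limits are taken along a sequence of distinct size vectors $(n_1,\dots,n_k)$ with $n\to\infty$. The integers $d$ and $p$ may be fixed or may depend on the sample sizes, also in the series below. The same holds for the basis functions and the distributions.

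**Theorem 1** (Gao and Chen [1]). *Suppose that $n_a/n_b\to c^{a,b}\in(0,\infty)$ whenever $a<b$, and that*

$$
\sum_{n_a=1}^\infty n_a^{2dp}\exp\{-n_a\varepsilon^2/8\}<\infty
$$

*for all $a\le k-1$ and $\varepsilon>0$. Then, almost surely,*

$$
\Big|\sup_{f\in\mathcal F_d}\widehat A(f,S)-\sup_{f\in\mathcal F_d}A(f)\Big|\to0. \tag{1}
$$

We use Carathéodory's theorem: a convex combination of points of $\mathbb R^{dp}$ is a convex combination of at most $m$ of them. (More than $m$ points are affinely dependent, and subtracting a suitable multiple of the dependence from the weights removes one point.)

**Proof of Theorem 1.** Write

$$
\alpha(\beta)=A(f_\beta)\Big/\binom k2,\qquad \widehat\alpha(\beta)=\widehat A(f_\beta,S)\Big/\binom k2,
$$

and let $\alpha_*,\widehat\alpha_*\in[0,1]$ be their suprema over $\beta$. Fix $0<\delta<1$, assume for now that $\delta n\ge2m$, and put $r=\lceil\delta n/2\rceil$. Then $m\le r\le\delta n$.

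*Step 1: random pairs.* Choose $a<b$ uniformly, then choose positions $i\le n_a$ and $j\le n_b$ uniformly, and form the vector $x(v_i^a)-x(v_j^b)$. Make $r$ such draws, with the choices independent of each other and of $S$, and call the resulting vectors $Z_1,\dots,Z_r$. Given $S$, they are independent and identically distributed, with

$$
\mathbb P\big(\langle\beta,Z_s\rangle>0\mid S\big)=\widehat\alpha(\beta). \tag{2}
$$

Now condition only on the history $\mathcal H_s$, consisting of the choices made and the vertices seen before draw $s$. For any vector $w$ determined by $\mathcal H_s$,

$$
\big|\mathbb P\big(\langle w,Z_s\rangle>0\mid\mathcal H_s\big)-\alpha(w)\big|\le\delta. \tag{3}
$$

Indeed, at most $r-1$ positions have been used in each branch. So, given its pair $(a,b)$, draw $s$ reuses a position with probability at most $2(r-1)/n\le\delta$. Otherwise its two vertices have conditional law $\mathcal D_a\otimes\mathcal D_b$. Averaging over $(a,b)$ gives (3).

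*Step 2: two moment bounds.* For fixed $\beta$, apply (2), and then (3) to each draw in turn:

$$
\mathbb E\big[(1-\widehat\alpha_*)^r\big]\le\mathbb P\big(\langle\beta,Z_s\rangle\le0\text{ for all }s\big)\le(1-\alpha(\beta)+\delta)^r .
$$

Taking the infimum over $\beta$ yields

$$
\mathbb E\big[(1-\widehat\alpha_*)^r\big]\le(1-\alpha_*+\delta)^r. \tag{4}
$$

For the other direction, let $B$ be the event that *some* $\beta$ satisfies $\langle\beta,Z_s\rangle>0$ for all $s$. By (2), $\mathbb P(B\mid S)\ge\widehat\alpha(\beta)^r$ for every $\beta$. Hence $\mathbb E[\widehat\alpha_*^{\,r}]\le\mathbb P(B)$.

For nonempty $T\subseteq\{1,\dots,r\}$, let $w_T$ be the unique point of $\operatorname{conv}\{Z_s:s\in T\}$ nearest the origin, and put $w=w_{\{1,\dots,r\}}$. On $B$ the convex hull misses the origin, so $w\ne0$. Moving from $w$ towards $Z_s$ cannot decrease the norm, so

$$
\langle w,Z_s\rangle\ge\|w\|^2>0\quad\text{for all }s.
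$$

By Carathéodory's theorem, $w\in\operatorname{conv}\{Z_s:s\in T\}$ for some $T$ of size $m$, and then $w=w_T$. Take a union bound over $T$. The draws are exchangeable, and $w_{\{1,\dots,m\}}$ is determined by the first $m$ of them, so (3) gives

$$
\mathbb E[\widehat\alpha_*^{\,r}]
\le\binom rm\,\mathbb P\big(\langle w_{\{1,\dots,m\}},Z_s\rangle>0\text{ for all }s>m\big)
\le\binom rm(\alpha_*+\delta)^{r-m}. \tag{5}
$$

*Step 3: Markov's inequality.* Put $M=(en/m)^m\ge1$, and note that $\binom rm\le(er/m)^m\le M\delta^m$. By (4) and (5),

$$
\mathbb E[X^r]\le M(\mu+\delta)^r
$$

for both $(X,\mu)=(\widehat\alpha_*,\alpha_*)$ and $(X,\mu)=(1-\widehat\alpha_*,1-\alpha_*)$. The event $X>\mu+2\delta$ is empty unless $\mu+2\delta<1$. In that case its probability is at most

$$
M\Big(\frac{\mu+\delta}{\mu+2\delta}\Big)^r\le M(1-\delta)^r\le Me^{-n\delta^2/2}.
$$

Adding the two tails, we obtain

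$$
\mathbb P\big(|\widehat\alpha_*-\alpha_*|>2\delta\big)\le2\Big(\frac{en}{m}\Big)^me^{-n\delta^2/2}
\qquad(2m/n\le\delta<1). \tag{6}
$$

*Step 4: the limit.* The ratio hypothesis gives $\max_an_a\le Cn$ for a constant $C$. The terms of the series tend to zero, so for every $\varepsilon>0$ we eventually have $2dp\log n_1\le n_1\varepsilon^2/8$. Thus $m=o(n)$, and hence $m\log(en/m)=o(n)$.

For fixed $\delta$, therefore, (6) eventually applies and its right side is at most $e^{-n\delta^2/4}$. At most $(Cn)^k$ size vectors have a given minimum $n$, so these probabilities are summable. The Borel–Cantelli lemma, applied with $\delta=1/2,1/3,\dots$, proves (1). $\square$

All quantities in the proof are measurable. The supremum $\widehat\alpha_*$ may be taken over rational $\beta$, since finitely many strict inequalities survive a small perturbation. Each $w_T$ depends continuously on the $Z_s$, the event $B$ equals $\{w\ne0\}$, and $\alpha(\cdot)$ is measurable by Fubini's theorem.

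We add three comments on the scope of the argument.

- Inequality (6) holds for arbitrary sample sizes. Step 4 uses the series only to obtain $dp=o(n)$, so this weaker condition may replace it in Theorem 1.
- Gao and Chen ask what happens for unbalanced trees. If $dp=o(n)$ and $n$ increases strictly along the sequence, the bounds (6) are summable whatever the other sample sizes are. Then (1) holds without the ratio hypothesis. For fixed $d$ and $p$, this also follows from [5].
- The proof in [1] passes through the assertion $\sup_{f\in\mathcal F_d}|\widehat A(f,S)-A(f)|\to0$. That assertion is not part of Theorem 1, and our argument neither uses nor proves it.

## Conclusion

The approximation theorem follows from looking at the same random pairs in two ways. Given the whole sample, they measure the empirical AUC. Revealed one at a time, they behave almost like fresh pairs from the population. Carathéodory's theorem shows that optimizing the score costs only $dp+1$ of the draws and a binomial factor.

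Two questions about the method remain:

- Can an equally short argument give uniform convergence over $\mathcal F_d$ when $dp=o(n)$?
- Inequality (6) bounds the deviation at the scale $\sqrt{m\log(en/m)/n}$. Can the logarithm be removed without chaining?
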